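\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[parfill]{parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cz}{\mathcal{Z}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\ang}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Res}{Resolve}
\DeclareMathOperator{\spn}{span}

\title{The Exponential Price of Mirror-Free Methods\\ for Lipschitz Monotone Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mirror-free mirror prox (Vyas and Bullins, 2026) replaces the gradient of a mirror map by an operator $H$ that need not be conservative. Its guarantee stops at an error floor proportional to $\delta$, the largest integral of $H$ around a triangle. We determine the cost of going below this floor when the objective operator is monotone and $L$-Lipschitz in a norm, and $H$ is continuous and $1$-strongly monotone in that norm, with generalized Bregman radius $\Omega$. For $\delta\le\Omega$ and $\epsilon\le L\Omega/272$, the dimension-free first-order complexity of reaching gap $\epsilon$ is, up to absolute constant factors,
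\[
\frac{L\Omega}{\epsilon}\cdot 2^{\Theta(L\delta/\epsilon)}.
\]
The upper bound comes from a deterministic method whose only subproblems are proximal steps with $H$. The lower bound holds for all randomized algorithms, already for skew-symmetric linear operators. Its main ingredient is an explicit operator on tree flows. This operator also gives convex sets and norms in dimension at most $d$ that admit $\Omega,\delta=O(\log d)$, while every mirror map has radius at least a constant times $d^{1/4}$.
\end{abstract}

\section{Introduction}

Convex minimization, zero-sum games and many equilibrium problems can be written as monotone variational inequalities (VIs). Given a compact convex set $\cz$ and a monotone operator $F$, the task is to find $\hat z\in\cz$ with
\begin{equation}\label{eq:gap}
\Gap(\hat z):=\max_{y\in\cz}\ang{F(y),\hat z-y}\le\epsilon .
\end{equation}
A convex-concave problem $\min_x\max_y f(x,y)$ corresponds to $F=(\nabla_xf,-\nabla_yf)$.

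If $F$ is $L$-Lipschitz in some norm, mirror prox \cite{nem} solves \eqref{eq:gap} with $O(L\Omega/\epsilon)$ evaluations of $F$. It needs a mirror map $\phi$ that is $1$-strongly convex in that norm and has Bregman radius $\Omega$. The updates involve only $\nabla\phi$, and Vyas and Bullins \cite{vb} proposed to use a general operator $H$ in its place. Under a relative Lipschitz condition, their mirror-free mirror prox (MFMP) satisfies, after $K$ iterations,
\begin{equation}\label{eq:vb}
\Gap(z_{\mathrm{out}})\le \frac{L\Omega}{K}+2L\delta ,
\end{equation}
where $\delta$ bounds the integral of $H$ around triangles \cite[Theorem 3.3]{vb}.

Two questions decide what this approach can achieve. Is the floor $2L\delta$ a feature of one algorithm, or of the problem? And can an operator describe a geometry that no mirror map describes comparably well? In the worked examples of \cite{vb}, $H$ can be taken to be a gradient. We answer both questions in the normed setting of mirror prox, where $F$ is $L$-Lipschitz and $H$ is continuous and $1$-strongly monotone in the same norm.
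\begin{itemize}
\item \emph{The floor can be removed.} A recursive variant of MFMP reaches every accuracy $\epsilon$ with $O\big((1+L(\Omega+\delta)/\epsilon)\,2^{20L\delta/\epsilon}\big)$ evaluations and proximal steps (Theorem~\ref{thm:upper}).
\item \emph{The exponential cost is necessary.} If $\delta\le\Omega$, $\epsilon\le L\Omega/272$ and the dimension is unrestricted, every randomized algorithm needs $\frac{L\Omega}{1500\epsilon}e^{L\delta/(272\epsilon)}$ evaluations in the worst case (Theorem~\ref{thm:lower}).
\item \emph{Operators can have exponentially smaller radius than mirror maps.} There are sets and norms in dimension $O(D^4)$ that admit an operator with $\Omega,\delta=O(\log D)$, while every mirror map has $\Omega\ge D/288$ (Theorem~\ref{thm:sep}).
\end{itemize}

\subsection{Applications}

The lower bound identifies what mirror prox gains from having a potential. When $\delta=\Omega$, the best dimension-free guarantee after $K$ evaluations is of order $L\Omega/\log K$, and hard instances exist in dimension polynomial in $K$ (Theorem~\ref{thm:poly}). A bounded strongly monotone operator is therefore enough for dimension-free convergence, but not for any polynomial rate.

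The results also assess the bound \eqref{eq:vb}. Our hard instances satisfy its hypotheses. For $\delta\le\Omega$, it follows that \eqref{eq:vb} is optimal up to a constant until it reaches its floor, and that no method with $K$ evaluations can lower the floor by more than a factor $O(\log K)$. These lower bounds hold for bilinear min-max problems too.

\subsection{Related Work}

The generalized Bregman divergence, its three-point identity and the extragradient analysis with loop terms are due to Vyas and Bullins \cite{vb}, who build on relative Lipschitzness \cite{cst}. Gunasekar, Woodworth and Srebro \cite{gws} remove the mirror map in a different way, through Riemannian flows. Non-gradient kernels also appear in warped proximal methods \cite{bc,gis}, where a Hilbert-space projection enforces convergence. Soleymani, Farina and Jaillet \cite{sfj} derive regret lower bounds from circulation. There the circulation belongs to a deviation map, and the regularizer is a convex function.

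The outer loop of our method follows the inexact proximal schemes of \cite{ss,nem}. The inner loop is a version of the classical continuation method for monotone equations (see \cite{gap} for Hilbert spaces), with warm starts so that two calls per level suffice.

Binary trees are the standard obstruction to strongly convex functions of small range \cite{pis,sst}. Our operator is assembled node by node, like the dilated mirror maps for sequential games \cite{hgps}, but it has a different homogeneity and is not a gradient. Its analysis uses the James norm \cite{jam} and a discrete relative of the duality between the spaces $U^2$ and $V^2$ \cite{hhk}. Our lower bound combines a chain-structured matrix, as in \cite{ox}, with Gaussian masking of matrix-vector products, as in \cite{sar}. The lower bounds for bilinear games in \cite{ox,ks} concern Euclidean and simplex geometries and are polynomial in $1/\epsilon$.

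\section{Preliminaries}\label{sec:prelim}

Throughout, $\cz\subset\R^d$ is nonempty, compact and convex, $\|\cdot\|$ is a norm on $\spn(\cz-\cz)$, and $\|g\|_*=\max_{\|u\|\le1}\ang{g,u}$. The operator $F:\cz\to\R^d$ is monotone and $L$-Lipschitz, with $L>0$:
\[
\ang{F(y)-F(z),y-z}\ge0,\qquad \|F(y)-F(z)\|_*\le L\|y-z\|.
\]
We write $\int_a^bH=\int_0^1\ang{H(a+t(b-a)),b-a}dt$ and $\oint_{abc}H=\int_a^bH+\int_b^cH+\int_c^aH$.

\begin{definition}[Mirror operator]
A mirror operator is a continuous map $H:\cz\to\R^d$ with $\ang{H(y)-H(z),y-z}\ge\|y-z\|^2$ for all $y,z\in\cz$. Its generalized Bregman divergence \cite{vb} and its oscillation are
\[
\omega_H(y,z)=\int_z^yH-\ang{H(z),y-z},\qquad \osc(H)=\max_{z,y,y'\in\cz}\ang{H(z),y-y'}.
\]
\end{definition}

\begin{definition}[Setup]
An $(\Omega,\delta)$-setup consists of a set $\cz$, a norm, a mirror operator $H$ and a point $z_1\in\cz$ such that
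\[
\omega_H(y,z_1)\le\Omega\quad\text{and}\quad\Big|\oint_{abc}H\Big|\le\delta\qquad\text{for all }y,a,b,c\in\cz .
\]
\end{definition}

The gradient of a mirror map has $\delta=0$. In \cite{vb} the loop bound is stated for all closed curves but used only for triangles. We keep only triangles, since a uniform bound on loops that may be traversed repeatedly would force $H$ to be conservative.

\begin{lemma}[Divergence bounds]\label{lem:div}
In an $(\Omega,\delta)$-setup, for all $a,b,y\in\cz$,
\begin{gather}
\tfrac12\|b-a\|^2\le\omega_H(b,a)\le\ang{H(b)-H(a),b-a},\label{eq:div}\\
\ang{H(a)-H(b),b-y}\le\omega_H(y,a)-\omega_H(y,b)-\omega_H(b,a)+\delta.\label{eq:three}
\end{gather}
Every mirror operator gives a $(2\osc(H),3\osc(H))$-setup, for any $z_1$.
\end{lemma}

By \eqref{eq:div}, $\ang{F(c)-F(b),a-b}\le L(\omega_H(b,c)+\omega_H(a,b))$. Our assumptions thus imply the operator relative Lipschitzness under which \eqref{eq:vb} holds.

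\begin{definition}[Resolvent and proximal step]
For $t\ge0$ and $\theta\in\R^d$, the resolvent $J_t(\theta)$ is the point $z\in\cz$ with
\[
\ang{tF(z)+H(z)-\theta,\,z-y}\le0\qquad\forall y\in\cz .
\]
A proximal step is an evaluation of $P:=J_0$, which does not involve $F$.
\end{definition}

\begin{lemma}[Resolvent properties]\label{lem:res}
The point $J_t(\theta)$ exists and is unique, and $\|J_t(\theta)-J_t(\theta')\|\le\|\theta-\theta'\|_*$. If $s\ge0$ and $z=J_{t+s}(\theta)$, then $z=J_t(\theta-sF(z))$.
\end{lemma}

\begin{definition}[First-order algorithm]
A $K$-query algorithm knows the setup and $L$, evaluates $F$ exactly at no more than $K$ adaptively chosen points, and returns a point $\hat z\in\cz$. It may be randomized, and all other computation is free.
\end{definition}

Appendix~\ref{app:prelim} contains the proofs for this section.

\section{Mirror-Free Algorithms without an Error Floor}\label{sec:alg}

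An extragradient step of length $t$ incurs a loop error of $2\delta$, whatever the value of $t$. The resulting floor is $2\delta/t$, and MFMP takes $t=1/L$. A longer step needs an approximation of $J_t$, but the iteration $z\mapsto P(\theta-tF(z))$ is guaranteed to contract only for $t<1/L$.

We therefore reach $t$ in increments of $\eta=1/(5L)$. Since $F$ is monotone, $H+sF$ is as strongly monotone as $H$ for every $s\ge0$. It can thus serve as the mirror operator for the next increment.

\begin{algorithm}[H]
\lIf{$j=0$}{\Return{$P(\theta)$}}
$w'\gets\Res_{j-1}(\theta-\eta F(w),\,w)$\;
\Return{$\Res_{j-1}(\theta-\eta F(w'),\,w')$}
\caption{$\Res_j(\theta,w)$, with $\eta=1/(5L)$}\label{alg:res}
\end{algorithm}

\begin{algorithm}[H]
\KwIn{A setup with initial point $z_1$, and integers $j,N\ge1$. Put $t=j\eta$.}
\For{$k=1$ \KwTo $N$}{
$\bar z\gets z_k$\;
\lFor{$i=1$ \KwTo $j$}{$\bar z\gets\Res_j(H(z_k),\bar z)$}
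$z_{k+\frac12}\gets P\big(H(z_k)-tF(\bar z)\big)$\;
$z_{k+1}\gets P\big(H(z_k)-tF(z_{k+\frac12})\big)$\;
}
\Return{$z_{\mathrm{out}}=\frac1N\sum_{k=1}^Nz_{k+\frac12}$}
\caption{Recursive mirror-free mirror prox}\label{alg:main}
\end{algorithm}

The contraction factor of the inner routine does not deteriorate with its depth.

\begin{lemma}\label{lem:contract}
For all $j\ge0$, $\theta\in\R^d$ and $w\in\cz$,
\[
\|\Res_j(\theta,w)-J_{j\eta}(\theta)\|\le\tfrac14\|w-J_{j\eta}(\theta)\| .
\]
The call uses $2^j$ proximal steps and $2^{j+1}-2$ evaluations of $F$.
\end{lemma}

\begin{theorem}[Convergence to any accuracy]\label{thm:upper}
Let $F$ be monotone and $L$-Lipschitz in an $(\Omega,\delta)$-setup. Algorithm~\ref{alg:main} uses at most $Nj2^{j+1}$ evaluations of $F$ and at most $Nj2^{j+1}$ proximal steps, and
\[
\Gap(z_{\mathrm{out}})\le\frac{5L}{j}\Big(\frac{\Omega}{N}+2\delta\Big).
\]
In particular, for any $\epsilon>0$, gap $\epsilon$ is reached with both counts at most
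\[
4\Big(1+\frac{10L(\Omega+2\delta)}{\epsilon}\Big)\,2^{20L\delta/\epsilon}.
\]
\end{theorem}

For $\delta=0$ this is the complexity of mirror prox. For $\delta\le\Omega$ and a budget $K\ge4$, the choice $N=1$, $j=\lfloor\log_4K\rfloor$ gives a gap of at most $15L\Omega/\lfloor\log_4K\rfloor$. See Appendix~\ref{app:alg} for the proofs.

\section{A Mirror Operator on Tree Flows}\label{sec:tree}

A matching lower bound needs a geometry with a good mirror operator and no good mirror map, since otherwise an algorithm could run mirror prox. We now construct one.

Consider the complete $B$-ary tree of depth $D$, where $B\ge2$ and $D\ge1$. Let $V$ be its set of nodes, $m=|V|$, $o$ the root, and $\bar c$ the parent of a node $c\ne o$. The unit flows form the polytope
\[
\cx=\Big\{x\in\R^V_{\ge0}:\ x_o=1,\ \ x_v=\sum_{c:\,\bar c=v}x_c\ \text{ for every internal node }v\Big\}.
\]
It is the convex hull of the indicators $\chi_\pi$ of the root-to-leaf paths $\pi=(v_0,\dots,v_D)$. Every $x\in\cx$ has $\|x\|_1=D+1$, and every $u\in U:=\spn(\cx-\cx)$ has $u_o=0$. We write $p_c=x_c/x_{\bar c}$. Fix a real parameter $n\ge1$ and set
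\[
g(p)=\int_0^p\frac{ds}{\max\{1-s,\,1/n\}},\qquad \ell=g(1)=1+\ln n,\qquad \gamma=\frac1{(D+1)(D+2)\ln(1+m)} .
\]

\begin{definition}[Tree operator and tree norm]\label{def:tree}
For $x\in\cx$ let
\begin{equation}\label{eq:T}
T(x)_c=\sum_{c'\text{ sibling of }c}x_{c'}\big(g(p_c)-g(p_{c'})\big),
\end{equation}
with $T(x)_c=0$ if $c=o$ or $x_{\bar c}=0$. Define
\[
H_\cx(x)_v=T(x)_v+\frac{x_v}{n}+\frac{\ln(1+mx_v)}{(D+1)\ln(1+m)} .
\]
For $x\in\cx$ with positive entries and $u\in U$, put $r_c=\max\{1-p_c,1/n\}$ and
\begin{equation}\label{eq:S}
S_x(u)=\sum_{c\ne o}\frac{(u_c-p_cu_{\bar c})^2}{r_c}+\frac{\|u\|_2^2}{n}+\gamma\|u\|_1^2 .
\end{equation}
The tree norm is $\|u\|_\cx=\inf\sum_i\sqrt{S_{x^i}(u^i)}$. The infimum runs over finite decompositions $u=\sum_iu^i$ in $U$ and positive flows $x^i\in\cx$. When $n=1$, we instead set $T=0$ and omit the first sum in \eqref{eq:S}.
\end{definition}

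The non-conservative part is $T$. Its coordinate at $c$ is at most $\ell(x_{\bar c}-x_c)$ in absolute value, and these bounds sum to at most $\ell$ along any path. A strongly convex function, in contrast, must increase by a constant at each of the $D$ levels.

\begin{lemma}\label{lem:tree}
The function $\|\cdot\|_\cx$ is a norm with $\|u\|_\cx\ge\sqrt\gamma\|u\|_1$, and $H_\cx$ is a mirror operator for it. With any initial point, they form a $(4\ell+4D/n,\ 6\ell)$-setup. If $n=1$, all loop integrals of $H_\cx$ vanish. If $n=D$, then $\osc(H_\cx)\le5\ell$.
\end{lemma}

To each path $\pi=(v_0,\dots,v_D)$ we attach the skew-symmetric matrix
\[
A_\pi=\sum_{k=1}^D\big(e_{v_{k-1}}e_{v_k}^\top-e_{v_k}e_{v_{k-1}}^\top\big).
\]
Its Lipschitz constant in the tree norm is bounded independently of $B$, $D$ and $n$. This uniformity gives the exponent in our lower bound the right order.

\begin{lemma}\label{lem:chain}
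For all $u,u'\in U$, all nodes $v$ and all paths $\pi$,
\[
|u_v|\le\sqrt2\,\|u\|_\cx,\qquad|\ang{A_\pi u,u'}|\le16\,\|u\|_\cx\|u'\|_\cx .
\]
\end{lemma}

The dimension of $\cx$ is exponential in $D$. The next lemma lets us reduce it.

\begin{lemma}[Linear images]\label{lem:proj}
Let $H$ be a mirror operator on a polytope $X$, and let $\Pi$ be a linear map. Give $\cz=\Pi X$ the quotient norm $\|z\|=\min\{\|u\|:u\in\spn(X-X),\ \Pi u=z\}$. Then $\cz$ has a mirror operator $\bar H$ with $\osc(\bar H)\le32\osc(H)$.
\end{lemma}

\begin{theorem}[Exponential separation]\label{thm:sep}
For every integer $D\ge23$ there is an $(\Omega,\delta)$-setup in dimension $O(D^4)$, with $\Omega=\delta=480(1+\ln D)$, such that every function $\psi:\cz\to\R$ that is $1$-strongly convex in its norm satisfies
\[
\sup_\cz\psi-\inf_\cz\psi\ge D/288 .
\]
In particular, every mirror map for this norm has Bregman radius at least $D/288$.
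\end{theorem}

The proofs are in Appendix~\ref{app:tree}.

\section{Lower Bounds}\label{sec:lower}

Since $A_\pi\chi_\pi=e_o-e_{v_D}$, the operator $x\mapsto A_\pi x$ on $\cx$ has $\Gap(\hat x)\ge1-\hat x_{v_D}$. An algorithm must therefore find the leaf of $\pi$. We add a small random skew-symmetric matrix, after which a query reveals essentially one more node of $\pi$.

Call unit vectors $(h_v)_{v\in V}$ in Euclidean $\R^d$ \emph{$\mu$-incoherent} if $|\ang{h_v,h_{v'}}|\le\mu$ for $v\ne v'$. Given such vectors, $\Pi$ denotes the linear map with $\Pi e_v=h_v$.

\begin{lemma}[Hidden path]\label{lem:hidden}
There is an absolute integer $B_0$ with the following property. Let $D,n\ge1$, $B=B_0D^{11}$ and $d\ge D$. Let $(h_v)$ be $(1/B)$-incoherent in $\R^d$, and give $\cz=\Pi\cx$ the quotient of the tree norm. For every $(D-1)$-query algorithm there is a skew-symmetric matrix $M$ such that $F(z)=Mz$ is $17$-Lipschitz and $\Gap(\hat z)>1/2$ with probability at least $9/10$.
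\end{lemma}

\begin{theorem}[Exponential lower bound]\label{thm:lower}
Let $0\le\delta\le\Omega$ and $0<\epsilon\le L\Omega/272$. There is a finite-dimensional $(\Omega,\delta)$-setup with the following property. For every $K$-query algorithm with
\[
K<\frac{L\Omega}{1500\,\epsilon}\,\exp\Big(\frac{L\delta}{272\,\epsilon}\Big),
\]
some skew-symmetric linear $L$-Lipschitz operator gives $\Gap(\hat z)>\epsilon$ with probability at least $9/10$.
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give our main result.

\begin{corollary}[Complexity of mirror-free VIs]
Let $0\le\delta\le\Omega$ and $0<\epsilon\le L\Omega/272$. Let $K^*$ be the least $K$ such that every $(\Omega,\delta)$-setup, of any dimension, has a $K$-query algorithm that solves \eqref{eq:gap} with probability at least $1/2$ for each monotone $L$-Lipschitz $F$. Then
\[
\frac1{1500}\,\frac{L\Omega}{\epsilon}\,e^{L\delta/(272\epsilon)}\ \le\ K^*\ \le\ 121\,\frac{L\Omega}{\epsilon}\,2^{20L\delta/\epsilon}.
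\]
\end{corollary}

The instances in Theorem~\ref{thm:lower} have very large dimension. The logarithmic rate already appears in polynomial dimension.

\begin{theorem}[Polynomial dimension]\label{thm:poly}
Let $0<\delta\le\Omega$ and $K\ge1$. There is an $(\Omega,\delta)$-setup in dimension $O(K^{24})$ such that, for every $K$-query algorithm, some skew-symmetric linear $L$-Lipschitz operator gives, with probability at least $9/10$,
\[
\Gap(\hat z)>\frac{L\delta}{16320\,(1+\ln(K+1))}.
\]
\end{theorem}

Both lower bounds transfer to the bilinear game $f(x,y)=\ang{My,x}$ on $\cz\times\cz$. Its operator $(My,Mx)$ is $L$-Lipschitz in the norm $(\|x\|^2+\|y\|^2)^{1/2}$ and costs two queries to $F$. Its duality gap is the sum of the nonnegative terms $\Gap(\hat x)$ and $\Gap(\hat y)$. The product mirror operator has parameters $(2\Omega,2\delta)$. Appendix~\ref{app:lower} contains the proofs for this section.

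\section{Conclusion}

In the normed setting with $\delta\le\Omega$, giving up conservativeness multiplies the worst-case, dimension-free complexity of Lipschitz monotone VIs by $2^{\Theta(L\delta/\epsilon)}$. The cost arises because mirror operators of small radius exist in geometries where all mirror maps have exponentially larger radius.

Three questions remain open. Our lower bounds apply under the norm-free relative Lipschitz condition of \cite{vb}, but our upper bound uses a norm, and we do not know whether it extends. We have not matched the bounds when $\delta$ is much larger than $\Omega$. Finally, we have not optimized the constants in the exponent.

\appendix

\section{Proofs for Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:div}}]
We have $\omega_H(b,a)=\int_0^1\ang{H(a+t(b-a))-H(a),b-a}dt$. The integrand is at least $t\|b-a\|^2$ and is nondecreasing in $t$, which gives \eqref{eq:div}. Expanding the definition gives the three-point identity of \cite{vb},
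\[
\omega_H(y,a)-\omega_H(y,b)-\omega_H(b,a)=\ang{H(a)-H(b),b-y}-\oint_{aby}H,
\]
and \eqref{eq:three} follows. For the last claim, \eqref{eq:div} gives $\omega_H\le2\osc(H)$, and $|\int_a^bH|\le\osc(H)$ on every segment.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:res}}]
For every continuous operator $\Phi$ on a nonempty compact convex set in finite dimension, some $z$ in the set has $\ang{\Phi(z),z-y}\le0$ for all $y$ in the set \cite{hs}. Applying this to the component of $tF+H-\theta$ in $\spn(\cz-\cz)$ gives existence. If $z,z'$ are solutions for $\theta,\theta'$, we test each inequality with the other point and add:
\[
\|z-z'\|^2\le\ang{(tF+H)(z)-(tF+H)(z'),z-z'}\le\ang{\theta-\theta',z-z'}.
\]
This proves uniqueness and the Lipschitz bound. The last claim is a rearrangement of the definition.
\end{proof}

\section{Proofs for Section~\ref{sec:alg}}\label{app:alg}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:contract}}]
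The counts follow from the recursion. We prove the estimate by induction on $j$. For $j=0$ the output is exact.

For $j\ge1$, let $z^*=J_{j\eta}(\theta)$, $e=\|w-z^*\|$ and $\tilde z=J_{(j-1)\eta}(\theta-\eta F(w))$. By Lemma~\ref{lem:res}, $z^*=J_{(j-1)\eta}(\theta-\eta F(z^*))$. Hence $\|\tilde z-z^*\|\le\eta Le=e/5$ and $\|w-\tilde z\|\le6e/5$. The induction hypothesis gives
\[
\|w'-z^*\|\le\tfrac14\|w-\tilde z\|+\|\tilde z-z^*\|\le\tfrac3{10}e+\tfrac15e=\tfrac12e .
\]
By the same argument, the second recursive call halves the distance again.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
One outer iteration uses $j(2^{j+1}-2)+2$ evaluations and $j2^j+2$ proximal steps. Both numbers are at most $j2^{j+1}$.

Fix $k$ and write $z=z_k$, $w=z_{k+\frac12}$, $z_+=z_{k+1}$ and $\kappa=tL=j/5$. Let $z^*=J_t(H(z))$ and $e=\|\bar z-z^*\|$, where $\bar z$ is the point after the inner loop. Lemma~\ref{lem:contract} gives
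\[
\|z-z^*\|\ge4^je\ge(1+\kappa)^2e .
\]
Since $z^*=P(H(z)-tF(z^*))$, Lemma~\ref{lem:res} gives $\|w-z^*\|\le\kappa e$. Therefore
\begin{equation}\label{eq:rel}
\kappa\|w-\bar z\|\le\kappa(1+\kappa)e\le\|z-z^*\|-\kappa e\le\|w-z\| .
\end{equation}
For $y\in\cz$, the definitions of $z_+$ and $w$, combined with \eqref{eq:three}, yield
\begin{align*}
t\ang{F(w),z_+-y}&\le\omega_H(y,z)-\omega_H(y,z_+)-\omega_H(z_+,z)+\delta,\\
t\ang{F(\bar z),w-z_+}&\le\omega_H(z_+,z)-\omega_H(z_+,w)-\omega_H(w,z)+\delta .
\end{align*}
By \eqref{eq:rel} and \eqref{eq:div},
\[
t\ang{F(w)-F(\bar z),w-z_+}\le\|w-z\|\,\|w-z_+\|\le\omega_H(w,z)+\omega_H(z_+,w).
\]
Adding the three inequalities and using the monotonicity of $F$, we get
\[
t\ang{F(y),w-y}\le t\ang{F(w),w-y}\le\omega_H(y,z)-\omega_H(y,z_+)+2\delta .
\]
Averaging over $k$ gives $t\Gap(z_{\mathrm{out}})\le\Omega/N+2\delta$, which is the first claim.

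For the second, take $j=1+\lfloor20L\delta/\epsilon\rfloor$ and $N=1+\lfloor10L\Omega/(j\epsilon)\rfloor$. Each of the two terms in the gap bound is then at most $\epsilon/2$, and $Nj2^{j+1}\le(j+10L\Omega/\epsilon)\cdot4\cdot2^{20L\delta/\epsilon}$.
\end{proof}

\section{Proofs for Section~\ref{sec:tree}}\label{app:tree}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:tree}}]
By construction, $\|\cdot\|_\cx$ is absolutely homogeneous and subadditive, and $\sqrt\gamma\|u\|_1\le\|u\|_\cx\le\sqrt{S_x(u)}$ for every positive flow $x$. In particular it is a norm.

\emph{The operator $T$.} Let $n>1$. Since $0\le g\le\ell$, we have $|T(x)_c|\le\ell(x_{\bar c}-x_c)$. This shows that $T$ is continuous also where $x_{\bar c}=0$. Summing along a path gives $|\ang{T(x),\chi_\pi}|\le\ell$, and so
\begin{equation}\label{eq:Tbound}
|\ang{T(x),x'}|\le\ell\qquad\forall x,x'\in\cx .
\end{equation}
Let $x,x'$ be positive flows with ratios $p,p'$. For a child $c$ of $v$, formula \eqref{eq:T} reads $T(x)_c=x_v\big(g(p_c)-\sum_{c'}p_{c'}g(p_{c'})\big)$, where $c'$ runs over all children of $v$. Hence
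\[
\ang{T(x),x'}=\sum_{c\ne o}x_{\bar c}\,x'_{\bar c}\,g(p_c)(p'_c-p_c).
\]
It follows that $\ang{T(x),x}=0$, which extends to all of $\cx$ by continuity, and that
\[
\ang{T(x')-T(x),x'-x}=\sum_{c\ne o}x_{\bar c}\,x'_{\bar c}\,\big(g(p'_c)-g(p_c)\big)(p'_c-p_c).
\]
Put $x'=x+su$ with $u\in U$ and let $s\to0$. We have $p'_c-p_c=s(u_c-p_cu_{\bar c})/x_{\bar c}+O(s^2)$ and $g'(p_c)=1/r_c$. Thus $\ang{\nabla T(x)u,u}$ equals the first sum in \eqref{eq:S}.

\emph{Strong monotonicity.} The other two terms of $H_\cx$ form the gradient of a separable function $\phi$. By Cauchy--Schwarz and $\sum_v(x_v+1/m)=D+2$,
\[
\ang{\nabla^2\phi(x)u,u}=\frac{\|u\|_2^2}n+\frac1{(D+1)\ln(1+m)}\sum_v\frac{u_v^2}{x_v+1/m}\ge\frac{\|u\|_2^2}n+\gamma\|u\|_1^2 .
\]
So $\ang{\nabla H_\cx(x)u,u}\ge S_x(u)\ge\|u\|_\cx^2$ at positive flows, for every $n\ge1$. Integrating along segments proves strong monotonicity between positive flows. Continuity extends it to $\cx$.

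\emph{Parameters.} For $x,x'\in\cx$ we have $0\le\ang{\nabla\phi(x),x'}\le1+2D/n$. With \eqref{eq:div}, \eqref{eq:Tbound} and $\ang{T(x),x}=0$, this gives $\omega_{H_\cx}\le2\ell+2+4D/n\le4\ell+4D/n$. Only $T$ contributes to loop integrals, and it contributes at most $2\ell$ on each side of a triangle. If $n=D$, then $\osc(H_\cx)\le2\ell+3\le5\ell$.
\end{proof}

For Lemma~\ref{lem:chain} we need a supporting lemma on sequences. For $f\in\R^D$ and an interval $I\subseteq\{1,\dots,D\}$, write $f(I)=\sum_{k\in I}f_k$. The James norm is defined by $[f]^2=\max\sum_If(I)^2$, where the maximum runs over families of disjoint intervals.

\begin{lemma}\label{lem:seq}
Let $r_k\in(0,1]$, $a_0=0$ and $a_k=(1-r_k)a_{k-1}+\zeta_k$ for $1\le k\le D$. Put $b_k=a_k-a_{k-1}$ and $R=\sum_k\zeta_k^2/r_k$. Then
\[
\text{(i) }\max_ka_k^2\le R,\qquad\text{(ii) }[b]\le4\sqrt R,\qquad\text{(iii) }\Big|\sum_kf_ka_k\Big|\le[f]\sqrt R\quad\forall f\in\R^D .
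\]
\end{lemma}

\begin{proof}
By convexity of the square, $a_k^2\le(1-r_k)a_{k-1}^2+\zeta_k^2/r_k$. Summing gives $a_i^2+\sum_{k\le i}r_ka_{k-1}^2\le R$ for every $i$, which proves (i).

Since $b_k=\zeta_k-r_ka_{k-1}$, we also get $\sum_kb_k^2\le\sum_kb_k^2/r_k\le4R$. Let $\rho(s)=s|s|$. This function satisfies $(s-s')^2\le2|\rho(s)-\rho(s')|$ and $|\rho(s+h)-\rho(s)|\le2|s||h|+h^2$. For disjoint intervals $I$, Cauchy--Schwarz then gives
\[
\sum_Ib(I)^2\le2\sum_k|\rho(a_k)-\rho(a_{k-1})|\le2\sum_k\big(2|a_{k-1}||b_k|+b_k^2\big)\le2\big(2\sqrt R\sqrt{4R}+4R\big)=16R .
\]
This proves (ii).

For (iii), solving the recursion gives
\[
\sum_kf_ka_k=\sum_k\zeta_k\lambda_k,\qquad\lambda_k=\sum_{i\ge k}f_i\prod_{l=k+1}^i(1-r_l).
\]
Mark each index $l$ independently with probability $r_l$. Let $I_k$ be the interval of those $i\in\{k,\dots,D\}$ for which no index in $\{k+1,\dots,i\}$ is marked. Then $\lambda_k=\E f(I_k)$. The interval $I_k$ is independent of the mark at $k$, and the intervals belonging to marked indices are disjoint. Therefore
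\[
\sum_kr_k\lambda_k^2\le\sum_kr_k\,\E f(I_k)^2=\E\sum_{k\text{ marked}}f(I_k)^2\le[f]^2 .
\]
Cauchy--Schwarz now gives (iii).
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:chain}}]
Fix a path $\pi$, a positive flow $x$ and $u\in U$. Apply Lemma~\ref{lem:seq} with $a_k=u_{v_k}$ and $r_k=r_{v_k}$. Writing $p_k=p_{v_k}$, we have
\[
\zeta_k=(a_k-p_ka_{k-1})+\big(r_k-(1-p_k)\big)a_{k-1},\qquad0\le r_k-(1-p_k)\le\tfrac1n\le r_k .
\]
Thus $\zeta_k^2/r_k\le2(a_k-p_ka_{k-1})^2/r_k+2a_{k-1}^2/n$, and $R\le2S_x(u)$ when $n>1$. When $n=1$, we have $r_k=1$ and $\zeta_k=a_k$, so $R\le\|u\|_2^2\le S_x(u)$. In both cases, part (i) gives $|u_{v_k}|\le\sqrt{2S_x(u)}$.

Define $a',b',R'$ in the same way from $u'$ and a second positive flow $x'$. By parts (ii) and (iii),
\begin{align*}
|\ang{A_\pi u,u'}|&=\Big|\sum_k(a_ka'_{k-1}-a_{k-1}a'_k)\Big|=\Big|\sum_kb_ka'_k-\sum_kb'_ka_k\Big|\\
&\le8\sqrt{RR'}\le16\sqrt{S_x(u)S_{x'}(u')} .
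\end{align*}
The flows $x$ and $x'$ are arbitrary. We may therefore sum both estimates over decompositions of $u$ and $u'$ and take infima.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:proj}}]
Let $W=\cz-\cz$, a symmetric convex body in $E=\spn W$. For $z\in W$, let $(x,x')$ solve the VI of the operator $(H(x),H(x'))$ on the polytope $\{(y,y')\in X^2:\Pi(y-y')=z\}$. The pair $(x,x')$ minimizes the linear function $\ang{H(x),y}+\ang{H(x'),y'}$ on this polytope. By linear programming duality, there is a multiplier $\theta(z)\in E$ with
\begin{equation}\label{eq:mult}
\ang{\theta(z),\Pi(y-y')-z}\le\ang{H(x),y-x}+\ang{H(x'),y'-x'}\qquad\forall y,y'\in X .
\end{equation}
Let $(\tilde x,\tilde x')$ be the pair for another point $\tilde z\in W$. Testing each instance of \eqref{eq:mult} with the other pair and adding gives
\[
\ang{\theta(z)-\theta(\tilde z),z-\tilde z}\ge\|x-\tilde x\|^2+\|x'-\tilde x'\|^2\ge\tfrac12\|z-\tilde z\|^2 .
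\]
The right side of \eqref{eq:mult} is at most $2\osc(H)$. If $z\in\frac12W$ and $w\in W$, then $z\pm\frac12w\in W$. Hence $|\ang{\theta(z),w}|\le4\osc(H)$.

A monotone map on an open subset of a Euclidean space is continuous almost everywhere \cite[Chapter 12]{rw}, so $\theta$ is measurable. Convolve it with a smooth probability density supported in $\frac14W$. The result $\bar\theta$ is continuous on $\frac14W$, and both estimates for $\theta$ hold for $\bar\theta$ there. Fix $z_0\in\cz$ and put
\[
\bar H(z)=8\,\bar\theta\big((z-z_0)/4\big),\qquad z\in\cz .
\]
Its strong monotonicity constant is at least $8\cdot4\cdot\frac12\cdot\frac1{16}=1$, and $\osc(\bar H)\le32\osc(H)$.
\end{proof}

We will use two facts twice. First, for $n=D$, Lemmas~\ref{lem:tree}, \ref{lem:proj} and~\ref{lem:div} show that
\begin{equation}\label{eq:image}
\text{every linear image of $\cx$, with the quotient norm, has a $(480\ell,480\ell)$-setup.}
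\end{equation}
Second,
\begin{equation}\label{eq:frame}
\text{there are $m$ vectors in $\R^d$ that are $\mu$-incoherent whenever $d\ge4\mu^{-2}\ln m$.}
\end{equation}
To see \eqref{eq:frame}, draw the vectors independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, a given pair fails with probability at most $2e^{-d\mu^2/2}\le2m^{-2}$. There are fewer than $m^2/2$ pairs.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sep}}]
Take $B=2$ and $n=D$, so that $\ln(1+m)=(D+1)\ln2\ge16$. By \eqref{eq:frame}, there are $\sqrt\gamma$-incoherent vectors $(h_v)$ in dimension $O(\gamma^{-1}\ln m)=O(D^4)$. Let $\Pi e_v=h_v$, and give $\cz=\Pi\cx$ the setup from \eqref{eq:image}.

For $u\in U$ we have $|\ang{h_v,\Pi u}-u_v|\le\sqrt\gamma\|u\|_1$. Lemmas~\ref{lem:tree} and~\ref{lem:chain} then give $|\ang{h_v,\Pi u}|\le3\|u\|_\cx$. The quotient norm therefore satisfies $\|z\|\ge\frac13|\ang{h_v,z}|$ for every $v$.

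Let $x^v$ be the average of $\chi_\pi$ over the paths through $v$, and let $z^v=\Pi x^v$. If $v$ has children $c,c'$, then $z^v=\frac12(z^c+z^{c'})$. Moreover $x^c_c-x^{c'}_c=1$ and $\|x^c-x^{c'}\|_1\le2D$, so
\[
\ang{h_c,z^c-z^{c'}}\ge1-2D\sqrt\gamma\ge\tfrac12 .
\]
Thus $\|z^c-z^{c'}\|\ge1/6$, and strong convexity gives
\[
\max\{\psi(z^c),\psi(z^{c'})\}\ge\psi(z^v)+\tfrac18\|z^c-z^{c'}\|^2\ge\psi(z^v)+\tfrac1{288}.
\]
Moving to the child with the larger value $D$ times proves the bound. For a mirror map $\phi$, apply it to the Bregman divergence $\psi=\omega_{\nabla\phi}(\cdot,z_1)$, whose minimum is $0$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:hidden}}]
Let $\pi$ be a uniformly random path. Let $G$ be an independent $d\times d$ skew-symmetric matrix with independent standard Gaussian entries above the diagonal. Set
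\[
M=M_\pi+\sigma G,\qquad M_\pi=\Pi A_\pi\Pi^\top=\sum_{k=1}^D\big(h_{v_{k-1}}h_{v_k}^\top-h_{v_k}h_{v_{k-1}}^\top\big),\qquad\sigma=\frac\gamma{8\sqrt{\ln m}} .
\]
Since $B\le m\le2B^D$, we have $\gamma^{-1}=O(D^3\ln B)$ and $\sigma^{-2}=O(D^7\ln^3B)$. As $B=B_0D^{11}$, we can choose the absolute constant $B_0$ so that, for all $D\ge1$,
\begin{equation}\label{eq:B}
B\ge e^8,\qquad\frac6B\le\frac\gamma2,\qquad\frac{4D^3}{B\sigma^2}\le\frac1{200}.
\end{equation}

\emph{Step 1: the Lipschitz constant and the gap.} Write $\Pi^\top\Pi=I+\Delta$, where all entries of $\Delta$ are at most $1/B$ in absolute value. Then $\Pi^\top M\Pi=A_\pi+Y$, with
\[
Y=\Delta A_\pi+A_\pi\Delta+\Delta A_\pi\Delta+\sigma\Pi^\top G\Pi .
\]
The matrix $A_\pi$ has $2D$ nonzero entries, all equal to $\pm1$, with at most two in any row or column. The first three terms therefore contribute at most $4/B+2D/B^2\le\gamma/2$ to each entry of $Y$. Each $h_v^\top Gh_{v'}$ is a centered Gaussian of variance at most $1$, so its absolute value exceeds $4\sqrt{\ln m}$ with probability at most $2m^{-8}$. Hence the event
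\[
\mathcal E=\{\,|Y_{vv'}|\le\gamma\ \text{ for all }v,v'\,\}
\]
has probability at least $1-2m^{-6}$. On $\mathcal E$, Lemmas~\ref{lem:tree} and~\ref{lem:chain} give, for $u,u'\in U$,
\[
|\ang{M\Pi u,\Pi u'}|\le16\|u\|_\cx\|u'\|_\cx+\gamma\|u\|_1\|u'\|_1\le17\|u\|_\cx\|u'\|_\cx .
\]
So $F$ is $17$-Lipschitz in the quotient norm.

Let $\hat x\in\cx$ be the preimage of the output $\hat z$ with least Euclidean norm. Test \eqref{eq:gap} with $y=\Pi\chi_\pi$ and use $\ang{My,y}=0$. On $\mathcal E$ this gives
\begin{equation}\label{eq:gaplb}
\Gap(\hat z)\ge\ang{(A_\pi+Y)\chi_\pi,\hat x}\ge1-\hat x_{v_D}-\gamma(D+1)^2\ge\tfrac78-\hat x_{v_D}.
\end{equation}
It remains to show that $\hat x_{v_D}$ is usually small. For Steps 2 and 3, fix the random seed of the algorithm.

\emph{Step 2: reduction to independent noise.} We allow queries anywhere in $\R^d$. Since $F$ is linear, Gram--Schmidt lets us assume that the algorithm makes exactly $D-1$ queries $q_1,\dots,q_{D-1}$ and that they are orthonormal. Let $Q_i$ be the orthogonal projection onto $\{q_1,\dots,q_i\}^\perp$, with $Q_0=I$. By skew-symmetry, $\ang{Mq_i,q_i}=0$ and $\ang{Mq_i,q_l}=-\ang{Mq_l,q_i}$ for $l<i$. The only new information in the $i$th answer is thus $Q_iMq_i$.

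We claim that, given $\pi$ and the first $i-1$ answers, $Q_{i-1}GQ_{i-1}$ is a standard Gaussian skew-symmetric matrix on the range of $Q_{i-1}$. This holds for $i=1$. Suppose it holds for $i$, and write the matrix in an orthonormal basis starting with $q_i$, which is determined by the earlier answers. Its law is invariant under orthogonal changes of basis. So its first column $Q_iGq_i$ has law $\mathcal N(0,Q_i)$ and is independent of the remaining block $Q_iGQ_i$. This proves the claim for $i+1$.

It follows that $Q_iMq_i$ has the conditional law of $Q_iy_i$, where
\begin{equation}\label{eq:noisy}
y_i=M_\pi q_i+\sigma\xi_i
\end{equation}
and the $\xi_i\sim\mathcal N(0,I)$ are independent of each other and of $\pi$. We can therefore simulate the algorithm from the answers \eqref{eq:noisy} without changing the joint law of $(\pi,\hat z)$. Let $\mathbb P$ be the law of $(\pi,y_1,\dots,y_{D-1})$ in this simulation.

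\emph{Step 3: one level per query.} Let $M_\pi^{(i)}$ be the sum of the first $i$ terms of $M_\pi$. Let $\mathbb P'$ be the law obtained when the simulation instead receives $y_i=M_\pi^{(i)}q_i+\sigma\xi_i$.

Under $\mathbb P'$, the query $q_i$ is a function of $v_0,\dots,v_{i-1}$ and the noise. For $k\ge i$, given $q_i$ and $v_{k-1}$, the node $v_k$ is therefore a uniformly random child of $v_{k-1}$. The Gram matrix of the $B$ vectors $h_c$ at these children has norm at most $2$. Hence $\E_{\mathbb P'}\ang{h_{v_k},q_i}^2\le2/B$, and
\[
\E_{\mathbb P'}\big\|(M_\pi-M_\pi^{(i)})q_i\big\|_2^2\le\E_{\mathbb P'}\Big(2\sum_{k=i}^D|\ang{h_{v_k},q_i}|\Big)^2\le\frac{8D^2}B .
\]
The chain rule for relative entropy and \eqref{eq:B} give
\[
\mathrm{KL}(\mathbb P'\,\|\,\mathbb P)=\sum_{i=1}^{D-1}\frac{\E_{\mathbb P'}\|(M_\pi-M_\pi^{(i)})q_i\|_2^2}{2\sigma^2}\le\frac{4D^3}{B\sigma^2}\le\frac1{200}.
\]
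By Pinsker's inequality, $\mathbb P$ and $\mathbb P'$ are within $1/20$ in total variation.

Under $\mathbb P'$, the flow $\hat x$ depends only on $v_0,\dots,v_{D-1}$ and the noise. So $\E_{\mathbb P'}\hat x_{v_D}\le1/B$, and Markov's inequality gives
\[
\mathbb P(\hat x_{v_D}>\tfrac14)\le\frac4B+\frac1{20}.
\]

\emph{Step 4: conclusion.} We have $2m^{-6}+4/B+1/20<1/10$. So with probability above $9/10$ over $\pi$, $G$ and the seed, $\mathcal E$ holds and $\hat x_{v_D}\le1/4$. In that case \eqref{eq:gaplb} gives $\Gap(\hat z)\ge5/8$. By averaging, some fixed $(\pi,G)\in\mathcal E$ has this outcome with probability at least $9/10$ over the seed.
\end{proof}

\textbf{Rescaling.} Suppose the set and norm of Lemma~\ref{lem:hidden} carry an $(\Omega_0,\delta_0)$-setup. Put $\alpha=34\epsilon/L$. Multiply the norm by $\sqrt\alpha$, the mirror operator by $\alpha$, and $F$ by $2\epsilon$. The result is an $(\alpha\Omega_0,\alpha\delta_0)$-setup. The hard operators now have Lipschitz constant at most $34\epsilon/\alpha=L$, and they force a gap larger than $\epsilon$.

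\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Choose
\[
\ell=\max\Big\{1,\frac{L\delta}{272\epsilon}\Big\},\qquad n=e^{\ell-1},\qquad D=\Big\lfloor\frac{nL\Omega}{272\epsilon}\Big\rfloor\ge1 .
\]
Apply Lemma~\ref{lem:hidden} with $d=m$ and $h_v=e_v$, so that $\cz=\cx$. Use the setup of Lemma~\ref{lem:tree} and rescale.

Both $\ell$ and $D/n$ are at most $L\Omega/(272\epsilon)$, so $\alpha(4\ell+4D/n)\le\Omega$. If $n=1$, the loop integrals vanish. Otherwise $\ell=L\delta/(272\epsilon)$, and they are at most $6\alpha\ell=\frac34\delta$. We thus have an $(\Omega,\delta)$-setup on which every $(D-1)$-query algorithm fails as stated. Finally, $\lfloor s\rfloor\ge s/2$ for $s\ge1$ and $544e<1500$, so
\[
D\ge\frac{nL\Omega}{544\,\epsilon}\ge\frac{L\Omega}{1500\,\epsilon}\exp\Big(\frac{L\delta}{272\,\epsilon}\Big)>K .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:poly}}]
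Take $n=D=K+1$ and $B=B_0D^{11}$, so that $\ell=1+\ln(K+1)$. By \eqref{eq:frame}, there are $(1/B)$-incoherent vectors $(h_v)$ in dimension $d=\lceil4B^2\ln m\rceil=O(D^{24})$. By \eqref{eq:image}, the set $\Pi\cx$ has a $(480\ell,480\ell)$-setup. Apply Lemma~\ref{lem:hidden} and rescale with $\epsilon=L\delta/(16320\,\ell)$. Then $480\alpha\ell=\delta\le\Omega$, so the result is an $(\Omega,\delta)$-setup with the stated property.
\end{proof}

\end{document}
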